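# Memory relays: the critical gain of noise-free sequential retrieval in input-driven Hopfield networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing theory of sequential retrieval in input-driven Hopfield networks makes the same predictions for every family of orthogonal memories. We ask whether the choice of family matters when no noise is present, and show that it decides whether retrieval is possible. During a transition, the exponentially small trace of the previous memory is passed to the next one through a four-point correlation of the patterns. For the SmoothF activation, we derive the resulting return map and the exact critical gain for long cycles, $\kappa_\star\simeq17.88$, against $12.74$ in the existing theory. Below $\kappa_\star$, no orthogonal family sustains uninterrupted retrieval. Above it, every family with nonzero consecutive four-point correlations does. This includes all orthogonal families when the number of neurons is $4$ modulo $8$. When it is a large multiple of $8$, some families fail, and for the most symmetric ones every trajectory collapses, whatever the timescale separation.

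## 1 Introduction

A Hopfield network recalls a pattern by relaxing to an equilibrium (Hopfield, 1984). To recall a sequence, it must also leave that equilibrium. Delayed asymmetric couplings achieve this by pushing the state toward the next pattern (Kleinfeld, 1986; Sompolinsky and Kanter, 1986). Other mechanisms only destabilize the current pattern and rely on noise or overlaps for the push, as in latching dynamics (Aguilar et al., 2017).

The sequential input-driven plasticity (IDP) model of Betteti et al. (2026a,b), which builds on Betteti et al. (2025), is of the second kind. Betteti et al. (2026b) place each transition at the instant when the current memory loses stability. For orthogonal memories and the SmoothF activation, this gives a scalar return map and the critical gain $\kappa_{\rm crit}\simeq12.74$. Their simulations include weak noise, and they leave the noise-free regime open. Their reduction uses no property of the patterns other than orthogonality, which suggests a question: *does it matter which orthogonal memories are stored?*

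The answer involves delayed loss of stability, classically described by the entry–exit function (De Maesschalck and Schecter, 2016). Hsu and Ruan (2021) treat several fast variables, each with its own invariant hyperplane, and we borrow their use of logarithmic amplitudes. Kaklamanos et al. (2025) and Borsotti (2026) study linearly coupled fast variables. Closest to our mechanism, Beldiman and Halanay (2026) show how exponentially small concentrations feed one another in reaction networks with acyclic feeding. Here the feeding is cyclic, has terms of both signs, and takes place during the fast jumps, so those results do not apply.

In this paper, we answer the question through three results. First, we show that symmetries of the patterns can block sequential retrieval. Second, we prove that four-point correlations sustain it without noise, at a gain that does not grow with the sequence. Third, we prove that the resulting threshold is optimal among all orthogonal families.

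## 2 The sequential IDP Hopfield model without noise

**The model.** Let $\xi^j\in\{\pm1\}^N$, $j\in\mathbb Z/L\mathbb Z$, be $L\ge5$ orthogonal memories arranged in the cycle $j\to j+1$. Products and functions of vectors act entrywise, and $\langle v\rangle=N^{-1}\sum_iv_i$. As in the worked example of Betteti et al. (2026b), the saliency function is $|z|$ and the activation is SmoothF,
$$\psi(x)=\frac{x}{1+|x|}.$$

The span of the memories is invariant and exponentially attracting. We take it as the neural state space and write $x=\sum_ja_j\xi^j$. With timescale ratio $\varepsilon$ and gain $\kappa$, the model reads
$$\varepsilon\dot a_j=-a_j+|z_j|\,m_j,\qquad \dot z_j=-z_j+\kappa\, m_{j-1},\qquad m_j=\langle\xi^j\psi(x)\rangle. \tag{1}$$
All solutions are bounded, since $|m_j|\le1$. The branch of memory $n$ exists for $|z_n|>1$. On it, $|a_n|=|z_n|-1$ and all other amplitudes vanish.

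**Sustained retrieval.** Like Betteti et al. (2026b), we require each transition to occur before the current memory disappears.

**Definition 1.** The memories *sustain retrieval at gain $\kappa$* if there are times $0\le t_0<t_1<\dots\to\infty$ and a sequence of solutions of (1), with $\varepsilon\to0$ and bounded initial data, such that on each compact subset of $(t_n,t_{n+1})$:

- $a_j\to0$ uniformly for every $j\not\equiv n\pmod L$;
- $|a_n|$ is eventually bounded away from zero.

We call $(t_n,t_{n+1})$ *stage $n$*. The definition allows either sign of each memory and arbitrarily tuned initial data, and it assumes nothing about the jumps.

## 3 Four-point correlations: passing the baton

Define
$$C_{ijkl}=\langle\xi^i\xi^j\xi^k\xi^l\rangle,\qquad C_n=C_{n-1,n,n+1,n+2},$$
and let $C_{\max}$ be the largest $|C_{ijkl}|$ over distinct indices. The following expansion is proved in Appendix A.

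**Lemma 1 (Overlaps near a memory plane).** *Fix $\mu\ne\nu$ and put $b=(a_j)_{j\ne\mu,\nu}$. Then*
$$
\begin{aligned}
m_\mu&=\tfrac12[\psi(a_\mu+a_\nu)+\psi(a_\mu-a_\nu)]+O(|b|^2),\\
m_j&=\alpha a_j+\beta\sum_{k\ne\mu,\nu}C_{\mu\nu jk}\,a_k+O(|b|^2)\qquad(j\ne\mu,\nu),
\end{aligned}\tag{2}
$$
*where $\alpha=\frac12[\psi'(a_\mu+a_\nu)+\psi'(a_\mu-a_\nu)]$ and $\beta=\frac12[\psi'(a_\mu+a_\nu)-\psi'(a_\mu-a_\nu)]$.*

**The relay mechanism.** By (2), the line of one memory and the plane of two memories are invariant. An unstable memory is therefore left only if another amplitude is already nonzero.

On a memory branch $\beta=0$, so the small amplitudes are uncoupled to first order. During the jump from $n$ to $n+1$, however, $\beta$ is of order one. The term $\beta C_na_{n-1}$ then copies the trace of memory $n-1$ onto memory $n+2$, and this seed grows into the following transition.

**Shielded memories.** Symmetry can prevent all seeding. Call $\xi^\mu$ *shielded* if some permutation of the neurons sends it to $-\xi^\mu$ and fixes every other memory. For instance, the $L$ coordinate functions on $\{\pm1\}^L$, with $N=2^L$, are orthogonal and all shielded.

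**Theorem 1 (Collapse under symmetry).**

1. *If some memory is shielded and $L>\frac43(\kappa+1)^2$, the memories do not sustain retrieval at gain $\kappa$.*
2. *If every memory is shielded and $L>\kappa^2$, then for every $\varepsilon>0$ all solutions of (1) converge to the origin.*

The proof is in Appendix E.

## 4 Delayed saliency dynamics: setting the pace

We first define the reduced dynamics suggested by the relay mechanism. Theorems 2 and 3 then connect it to the full system.

**Reduced flow.** Let stage $n$ begin at $t=0$, with $|z_n|=Z$ and with $a_n$ of sign $\sigma$. Put $w(t)=Ze^{-t}$, and let $y_\pm$ stand for $\varepsilon\log|a_{n\pm1}|$. The reduced flow is
$$\dot z_j=-z_j+\kappa\sigma\Big(1-\frac1w\Big)\delta_{j,n+1},\qquad \dot y_\pm=\frac{|z_{n\pm1}|}{w^2}-1, \tag{3}$$
with $y_-(0)=0$ and $y_+(0)=-D$. The number $D>0$ is the *depth* of the seed. The stage ends at the first time $T$ with $y_+(T)=0$, and the next seed inherits the depth $D^+=-y_-(T)$.

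**The relay map.** On a long cycle, the *residual* $z_{n+1}(0)$ left from the previous lap is small. If it is zero, then
$$|z_{n+1}|=\frac\kappa2\,w\,(q^2-p^2),\qquad p=1-\frac1w,\quad q=1-\frac1Z. \tag{4}$$
Set $r=|z_{n-1}/z_n|$, $W=w(T)$, $s=1/W$ and $\tau=1-e^{-T}$. Integration gives
$$I:=\int_0^T\frac{|z_{n+1}|}{w^2}\,dt=\frac\kappa2\int_{1-s}^q(q^2-p^2)\,dp=\frac\kappa6\,\tau^2s^2\big(3-s(3-2\tau)\big). \tag{5}$$
The duration $T$ solves $I=T+D$, and the *relay map* $(Z,D,r)\mapsto(Z^+,D^+,r^+)$ is
$$Z^+=\frac\kappa2\,\tau\big(2-s(2-\tau)\big),\qquad D^+=T-rs\tau,\qquad r^+=\frac1{sZ^+}. \tag{6}$$

**The critical gain.** Let $X_\star\simeq6.3427$ be the unique root in $(1,\infty)$ of
$$H(X):=\frac23(X-1)+\frac{X-1}{X^2}-2\log X,$$
and define
$$\kappa_\star=\frac{2X_\star^3}{(X_\star-1)^2}\simeq17.88 .$$

**Proposition 1 (Attracting fixed point).** *For every $\kappa>\kappa_\star$, the relay map has an attracting fixed point with $W>1$, $r<1/6$ and $Z>6W^2$.*

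We denote its saliency and duration by $\bar Z$ and $\bar T$.

**Theorem 2 (Noise-free retrieval).** *Let $\kappa>\kappa_\star$ and $\gamma>0$. There is $L_0(\kappa,\gamma)$ such that the following holds for every orthogonal family with $L\ge L_0$ and $C_n\neq0$ for all $n$.*

1. *The memories sustain retrieval at gain $\kappa$, with $|t_{n+1}-t_n-\bar T|<\gamma$ for $n\ge1$.*
2. *Suppose also that $20|C_n|\ge C_{\max}^2$ for all $n$. Then for every sufficiently small $\varepsilon$, a nonempty open set of initial states retrieves the cycle forever. Precisely, each such solution has times $t_n$ and signs $\sigma_n$ such that, for all $n\ge1$, we have $|t_{n+1}-t_n-\bar T|<\gamma$ and*
$$\big\|x(t)-\sigma_n(\bar Ze^{-(t-t_n)}-1)\,\xi^n\big\|_\infty<\gamma\qquad\text{on }[t_n+\gamma,\,t_{n+1}-\gamma].$$
*The signs obey $\sigma_{n-1}\sigma_n\sigma_{n+1}\sigma_{n+2}=-\operatorname{sgn}C_n$.*

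The threshold cannot be lowered by another choice of patterns or by irregular transition times.

**Theorem 3 (Optimality).** *For every $\kappa<\kappa_\star$ there is $L_1(\kappa)$ such that no orthogonal family with $L\ge L_1$, in any dimension $N$, sustains retrieval at gain $\kappa$.*

These three results are proved in Appendices B, C and D.

## 5 Analytical illustration: Hadamard and random memories

Three orthogonal sign vectors exist only if $4$ divides $N$. The two possible residues modulo $8$ behave differently.

**Corollary 1 (Dichotomy modulo 8).** *Fix $\kappa>\kappa_\star$ and a sufficiently large $L$. If $N\equiv4\pmod8$, every orthogonal family sustains retrieval. If $N$ is a sufficiently large multiple of $8$, some orthogonal family does not.*

*Proof.* We use a congruence known from the profiles of Hadamard matrices (Cooper et al., 1978; Wallis, 1989). Take four orthogonal sign vectors, and let $n_-$ count the entries where their product is $-1$. The square of their sum equals $4$ at these entries and $0$ or $16$ elsewhere, and its total is $4N$. Hence $n_-\equiv N\equiv0\pmod4$, so $NC_n=N-2n_-\equiv N\pmod 8$. For $N\equiv4\pmod 8$ this gives $|C_n|\ge4/N$, and Theorem 2 applies.

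Now let $N$ be a large multiple of $8$. Concatenating rows of Sylvester matrices and of the Paley matrices below gives $L-1$ orthogonal sign vectors $v^j$ of length $N/2$. The vectors $(v^j,v^j)$, together with $(\mathbf 1,-\mathbf 1)$, are orthogonal. The last one is shielded, so Theorem 1 applies. ∎

Let $N-1$ be a prime congruent to $3$ modulo $8$, and let $\chi$ be its quadratic character, redefined as $-1$ at zero. The Paley matrix has orthogonal rows $\mathbf 1$ and $(1,(\chi(i-k))_i)$, where $i,k\in\mathbb F_{N-1}$ (Paley, 1933).

**Corollary 2 (Paley memories).** *Any $L$ rows of this matrix, in any order, satisfy both correlation hypotheses of Theorem 2. In particular, one may take $L=N$.*

*Proof.* Weil's bound states that the quadratic character sum of a squarefree polynomial of degree $d$ over $\mathbb F_{N-1}$ has modulus at most $(d-1)\sqrt{N-1}$ (Weil, 1948). Here $d\in\{3,4\}$ and at most five entries are exceptional. Thus $NC_{\max}\le3\sqrt{N-1}+5\le\sqrt{34N}$. Since $|C_n|\ge4/N$, we obtain $C_{\max}^2\le8.5|C_n|$. ∎

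System (1) also describes non-orthogonal memories. Large random families turn out to behave like shielded ones (Appendix E).

**Corollary 3 (Large random networks collapse).** *Fix $\varepsilon$, $\kappa$ and $L>\kappa^2$, and draw all entries of the memories independently and uniformly. With probability tending to one as $N\to\infty$, every solution of (1) converges to the origin.*

## 6 Limitations and future research

First, the constant $\kappa_\star$ is specific to SmoothF and to the saliency function $|z|$. Second, Definition 1 excludes trajectories that fall silent for a time of order one between two memories. Theorem 3 does not rule these out at lower gains, although Theorem 1(2) does cover them. Third, we do not quantify $L_0$, $L_1$ or the admissible $\varepsilon$, and the last depends on the family. Our results therefore do not conflict with the noisy simulations of Betteti et al. (2026b) at $\kappa=15$. Finally, we have not classified families that have some $C_n=0$ but no shielded memory. Older traces and higher correlations may act as seeds there.

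## References

- C. Aguilar, P. Chossat, M. Krupa, F. Lavigne (2017). Latching dynamics in neural networks with synaptic depression. *PLoS ONE* 12. arXiv:1611.03645.
- M.-M. Beldiman, A.-D. Halanay (2026). Siphon faces in slow–fast mass-action networks. arXiv:2611.21420.
- S. Betteti, G. Baggio, F. Bullo, S. Zampieri (2025). Input-driven dynamics for robust memory retrieval in Hopfield networks. *Science Advances* 11(17).
- S. Betteti, G. Baggio, S. Zampieri (2026a). A dynamical theory of sequential retrieval in input-driven Hopfield networks. arXiv:2603.03201.
- S. Betteti, M. Martin, M. G. Pedersen, S. Zampieri, G. Baggio (2026b). Memory flows: geometry and dynamics of sequential retrieval in input-driven Hopfield networks. arXiv:2611.09995.
- J. Borsotti (2026). The entry-exit function and nilpotent corrections in multidimensional slow-fast systems. arXiv:2610.15670.
- J. Cooper, J. Milas, W. D. Wallis (1978). Hadamard equivalence. In *Combinatorial Mathematics*, Springer, 126–135.
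- P. De Maesschalck, S. Schecter (2016). The entry-exit function and geometric singular perturbation theory. *J. Differential Equations* 260, 6697–6715.
- J. J. Hopfield (1984). Neurons with graded response have collective computational properties like those of two-state neurons. *PNAS* 81, 3088–3092.
- T.-H. Hsu, S. Ruan (2021). Relaxation oscillations and the entry-exit function in multidimensional slow-fast systems. *SIAM J. Math. Anal.* 53, 3717–3758.
- P. Kaklamanos, C. Kuehn, N. Popović, M. Sensi (2025). Entry-exit functions in fast-slow systems with intersecting eigenvalues. *J. Dyn. Diff. Equat.* 37, 559–576.
- D. Kleinfeld (1986). Sequential state generation by model neural networks. *PNAS* 83, 9469–9473.
- R. E. A. C. Paley (1933). On orthogonal matrices. *J. Math. and Phys.* 12, 311–320.
- H. Sompolinsky, I. Kanter (1986). Temporal association in asymmetric neural networks. *Phys. Rev. Lett.* 57, 2861–2864.
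- W. D. Wallis (1989). On the zeroes of profiles. *J. Austral. Math. Soc. A* 47, 424–429.
- A. Weil (1948). On some exponential sums. *PNAS* 34, 204–207.

# Appendix

Constants $K$ and those in $O(\cdot)$ may depend on the family, the gain and the bound on the solutions, but not on $\varepsilon$. Differential inequalities for Lipschitz functions hold almost everywhere.

## A Overlap estimates: marking the lanes

*Proof of Lemma 1.* Put $x^0=a_\mu\xi^\mu+a_\nu\xi^\nu$. Checking the four sign patterns gives
$$\psi(x^0)=\tfrac12\psi(a_\mu+a_\nu)(\xi^\mu+\xi^\nu)+\tfrac12\psi(a_\mu-a_\nu)(\xi^\mu-\xi^\nu),\qquad\psi'(x^0)=\alpha+\beta\,\xi^\mu\xi^\nu .$$
Since $\psi'$ is Lipschitz, $\psi(x)=\psi(x^0)+\psi'(x^0)(x-x^0)+O(|b|^2)$. Take overlaps and use orthogonality. ∎

Relative to an active memory $n$, define
$$S=|a_{n+1}|,\qquad P=\max_{j\ne n,n+1}|a_j|,\qquad R=\max_{j\ne n,n\pm1}|a_j|,$$
$$h=\max(P,S),\qquad\lambda_j=|z_j|\psi'(a_n)-1 .$$

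**Lemma 2.** *Along bounded solutions,*
$$
\begin{aligned}
\varepsilon\dot a_n&=a_n\,\frac{|z_n|-1-|a_n|}{1+|a_n|}+O(h),\\
\varepsilon\dot a_{n+1}&=\lambda_{n+1}a_{n+1}+O(hS+PR),\\
\varepsilon\dot a_j&=\lambda_ja_j+O(hP)\qquad(j\ne n,n+1).
\end{aligned}\tag{7}
$$
*In particular, $\varepsilon\dot P\le KP$ and $\varepsilon\dot h\le Kh$. If $|z_{n-1}|\ge|z_{n-2}|\ge|z_j|$ for all $j\ne n,n\pm1$, then*
$$\varepsilon\dot P\le(\lambda_{n-1}+Kh)P,\qquad\varepsilon\frac{d}{dt}(PR)\le(\lambda_{n-1}+\lambda_{n-2}+Kh)PR+KP^2S. \tag{8}$$

*Proof.* The first line of (7) follows from $m_n=\psi(a_n)+O(h)$. Next, apply (2) to the plane $(n,k)$. Since $|\alpha-\psi'(a_n)|+|\beta|\le K|a_k|$,
$$|m_j-\psi'(a_n)a_j|\le Kh\max_{i\ne n,k}|a_i|\qquad(j\ne n,k).$$
The choice $k=n+1$ gives the error $KhP$. The choice $k=n-1$ gives $Kh\max(S,R)\le K(hS+PR)$. This proves (7).

For $j\ne n,n\pm1$ both choices are available, and the smaller error is at most $K(hR+PS)$. Hence $\varepsilon\dot R\le(\lambda_{n-2}+Kh)R+KPS$, and (8) follows. ∎

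## B The relay map: finding the stride

### B.1 Proof of Proposition 1

**Existence.** By (5) and (6),
$$r^+I=\frac{s\tau Q}3,\qquad Q:=\frac{3(1-s)+2s\tau}{2(1-s)+s\tau}\in\Big[\frac32,2\Big], \tag{9}$$
and $Q$ increases with $s\in(0,1]$. Put $X=e^T=1/(1-\tau)$. A fixed point has $r=1/X$ and $D=T-s\tau/X>0$, and it is determined by
$$s\tau\Big(\frac{QX}3+\frac1X\Big)=2T,\qquad\kappa=\frac{2X}{s\tau(2-s(2-\tau))}. \tag{10}$$
By (4), $y_+$ is convex while $w\ge1$, so $T$ is its first zero.

The left side of the first equation in (10) increases with $s$, from $0$ to $H(X)+2T$. It therefore has a solution $s(X)\in(0,1)$ exactly when $H(X)>0$.

The cubic $X^3H'(X)=\frac23X^3-2X^2-X+2$ is positive at $0$ and negative at $1$, so it has exactly one root above $1$. Since $H(1)=0$, the root $X_\star$ is unique, and $H>0$ beyond it.

On $(X_\star,\infty)$, the gain in (10) is continuous in $X$. It tends to $\kappa_\star$ as $X\downarrow X_\star$ and to infinity as $X\to\infty$. Every $\kappa>\kappa_\star$ is thus attained, with $W>1$ and $r=1/X<1/6$. Moreover, $Q\le2$ gives
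$$Y:=\frac Z{W^2}=sX\ge\frac{2T/\tau}{2/3+X^{-2}}>X_\star>6,$$
because the fraction increases with $X$ and equals $X_\star$ at $X=X_\star$.

**Stability.** At the fixed point let $p=1-s$ and $\theta=2q/(q+p)\in[1,2]$. Write $\hat Z=dZ/Z$ and $\hat W=dW/W$. Differentiate the relations $I=T+D$, $1/r^+=\frac\kappa2(q^2-p^2)$, $Z^+=W/r^+$ and $D^+=T-r(q-p)$:
$$
\begin{aligned}
(Y-1)\hat W&=(\theta s-1)\hat Z-dD,\\
dr^+&=-\frac{\theta\hat Z-(2-\theta)X\hat W}{X(X-1)},\\
\hat Z^+&=\frac{\theta}{X-1}\hat Z+\Big(1-\frac{(2-\theta)X}{X-1}\Big)\hat W,\\
dD^+&=(1-r/Z)\hat Z-(1-r/W)\hat W-(q-p)\,dr .
\end{aligned}
$$
Suppose $|\hat Z|\le1$, $|dD|\le1.9$ and $|dr|\le0.2$. Since $X,Y>6$, we get $|\hat W|\le0.58$, and then
$$|\hat Z^+|\le0.98,\qquad|dD^+|\le1.78,\qquad|dr^+|\le0.19 .$$
The derivative is therefore a contraction in a weighted maximum norm. ∎

### B.2 Trapping sets on a finite cycle

Choose a small closed box $\mathcal B$ around the fixed point, in the coordinates $(\log Z,D,r)$, that is mapped into its interior. We may assume that on $\mathcal B$
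$$D>0,\qquad 0<r<1/6,\qquad rZ>1,\qquad r^2Z<1/6 .$$
Let $J_0$ be the range of $r$ in $\mathcal B$. Choose compact intervals $J_k\subset(0,1/6)$ with $J_{k-1}\subset\operatorname{int}J_k$. Let $\mathcal K_n$ be the compact set of pairs $(z,D)$ with
$$\big(\log|z_n|,\,D,\,|z_{n-1}/z_n|\big)\in\mathcal B,\qquad|z_{n-k-1}/z_{n-k}|\in J_k\quad(1\le k\le L-2).$$

Let $F_{n,\sigma}(z,D)=(z(T),D^+)$ be the map defined by (3), with the residual included. On $\mathcal K_n$ the residual is at most $6^{1-L}Z$. The zero of $y_+$ is transversal, and the saliency ratios shift by one place in each stage. Hence there is $L_0$, depending only on $\kappa$ and $\mathcal B$, such that
$$F_{n,\sigma}(\mathcal K_n)\subset\operatorname{int}\mathcal K_{n+1}\qquad(L\ge L_0,\ \sigma=\pm1). \tag{11}$$

The map $F_{n,\sigma}$ has a locally Lipschitz inverse. Indeed, $r$ and $s$ can be read from $z(T)$, the equation $D^+=T-rs\tau$ determines $T$, and (3) can then be integrated backward. Thus *preimages of null sets are null*.

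## C Proof of Theorem 2: inside the exchange zone

We study the jump from memory $0$ to memory $1$, at a point $(z^+,D^+)\in\mathcal K_1$. In this appendix, put $W=|z_0^+|$, $Z=|z_1^+|$ and $\zeta_j=|z_j^+|$ for $j\ne0,1$. Then $\zeta_{-1}$ is strictly the largest $\zeta_j$, and
$$W>1,\qquad Z>6W^2,\qquad\zeta_{-1}\le W/6,\qquad\sum_{j\ne0,\pm1}\zeta_j\le W/30. \tag{12}$$

### C.1 The jump

Freeze $z=z^+$ and restrict the fast system to the plane of the two memories. Write $A=|a_0|$ and $B=|a_1|$, and use a prime for the derivative in fast time $u$. The point $(A,B)=(W-1,0)$ is a hyperbolic saddle.

**Lemma 3.** *The unstable orbit of this saddle converges to $(0,Z-1)$. Along it, $\beta$ has the sign of $-a_0a_1$, and $\int_{\mathbb R}|\beta|\,du\le1/W$.*

*Proof.* The sign follows because $\psi'$ is even and decreases on $(0,\infty)$. For the same reason, $\psi(A+B)+\psi(A-B)\le2\psi(A)$. Thus $A'<0$ whenever $A>W-1$, and so $A\le W-1$ on the orbit. Put $\Delta=(1+A+B)(1+|A-B|)$.

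While $B\le A$, we have $1+A\le\Delta\le W^2$ and
$$B'=B\Big(\frac Z\Delta-1\Big),\qquad|\beta|=\frac{2(1+A)B}{\Delta^2}\le\frac{2B'}{Z-W^2}.$$
The orbit reaches $A=B$ in finite time. This part contributes at most $2W/(Z-W^2)$ to the integral.

While $B\ge A$, we have $A'=A(W/\Delta-1)$ and $B'\ge B(Z/\Delta-1)$. The ratio $\varrho=A/B$ therefore satisfies $-\varrho'\ge(Z-W)\varrho/\Delta$, and it decreases to zero. Since $B$ is bounded and increases when small, it follows that $B\to Z-1$. Using $B\le W(1+B-A)$,
$$|\beta|=\frac{2(1+B)A}{\Delta^2}\le\frac{2W\varrho}{\Delta}\le\frac{-2W\varrho'}{Z-W}.$$
The whole integral is at most $4W/(Z-W^2)<1/W$. ∎

### C.2 The transfer coefficient

Memory $2$ is seeded by memory $-1$ both directly and through the other memories. We must exclude cancellation between these routes.

Let $\mathsf C=(C_{01jk})_{j,k\ne0,1}$, a matrix with zero diagonal. Along the orbit of Lemma 3, consider the Volterra equation
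$$c_j(u)=\delta_{j,-1}+\zeta_j\int_{-\infty}^ue^{-(\zeta_{-1}-\zeta_j)\int_v^u\alpha}\,\beta(v)\,(\mathsf Cc(v))_j\,dv. \tag{13}$$
Its kernel is dominated by a multiple of $|\beta|$. It therefore has a unique solution bounded near $-\infty$, given by a Neumann series that converges uniformly on $\mathbb R$. Define
$$\Theta=\int_{\mathbb R}e^{(\zeta_{-1}-\zeta_2)\int_0^v\alpha}\,\beta(v)\,(\mathsf Cc(v))_2\,dv. \tag{14}$$
The integral converges, because $\alpha\to Z^{-2}$ and $\beta=O(e^{-3v/4})$ as $v\to\infty$. Shifting the time origin multiplies $\Theta$ by a positive number. Up to this factor, $\Theta$ depends only on $z^+$ and the sign of $a_0a_1$.

**Lemma 4.** *Let $C_0\ne0$. Then $\Theta\ne0$ almost everywhere on $\mathcal K_1$. If $20|C_0|\ge C_{\max}^2$, then $\Theta$ has the sign of $-C_0a_0a_1$ everywhere on $\mathcal K_1$.*

*Proof.* Fix $Z$ and $W$, and replace every $\zeta_j$ by $\omega\zeta_j$. On the half-disc $\operatorname{Re}\omega\ge0$, $|\omega|\le2$, the Neumann series and (14) converge uniformly. Thus $\Theta$ is continuous there and holomorphic inside. At $\omega=0$ it equals $C_0\int\beta\ne0$. It therefore has only countably many zeros on each ray in $\zeta$-space, and Fubini's theorem gives the first claim.

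For the second, let $U=\sup_u\sum_{j\ne-1}|c_j(u)|$. By (12), (13) and Lemma 3,
$$|c_{-1}-1|\le\frac U6,\qquad U\le\frac{C_{\max}}{30}\Big(1+\frac{7U}6\Big).$$
Hence $U\le C_{\max}/28$ and $c_{-1}>0.99$. Consequently,
$$|(\mathsf Cc)_2-C_0c_{-1}|\le C_{\max}^2/28<0.99\,|C_0|,$$
and the integrand in (14) has the sign of $\beta C_0$ throughout. ∎

### C.3 One transition of the full system

We observe solutions a short time $\delta$ after each jump. Choose $\delta>0$ so that, for all data in the sets $\mathcal K_n$, we have $3\delta<D$, $2\delta<T$, and $|z_j|/w^2<1/6$ on $[0,\delta]$ for $j\ne n$.

Let $\Gamma_{n,\sigma}(z,D)$ be the value of $(z,y_-,y_+)$ at time $\delta$ under (3). By (11), the set $\Gamma_{n,\sigma}(\mathcal K_n)$ has a compact neighborhood $\mathcal U_{n,\sigma}\subset\{y_\pm<0\}$ from which the reduced flow first reaches $y_+=0$ with $(z,-y_-)\in\mathcal K_{n+1}$.

Fix a small $\eta>0$. Call a state *$n$-prepared* if
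$$\big(z,\ \varepsilon\log|a_{n-1}|,\ \varepsilon\log|a_{n+1}|\big)\in\mathcal U_{n,\operatorname{sgn}a_n}, \tag{15}$$
$$\big||a_n|+1-|z_n|\big|\le\eta,\qquad R\le\varepsilon|a_{n-1}|,\qquad R\,|a_{n-1}|\le\varepsilon|a_{n+1}| .$$
The $n$-prepared states form a set with nonempty interior.

**Lemma 5.** *Take $0$-prepared states with $\varepsilon\to0$, fixed signs $\sigma_{-1},\sigma_0,\sigma_1$ of $a_{-1},a_0,a_1$, and convergent coordinates (15). Let the reduced flow from the limit reach $y_+=0$ at time $T$, with data $(z^+,D^+)$. Assume that $\Theta\ne0$ there.*

*Then the solutions follow branch $0$ on $(0,T)$ and branch $1$ on $(T,T+\delta]$, locally uniformly in the limit. At time $T+\delta$ they are eventually $1$-prepared, with coordinates converging to $\Gamma_{1,\sigma_1}(z^+,D^+)$. The signs of $a_0,a_1,a_2$ are then $\sigma_0$, $\sigma_1$ and $\sigma_{-1}\operatorname{sgn}\Theta$.*

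*Proof.* The constants in Step 1 do not depend on $\eta$.

*Step 1: before the jump.* Work on a time interval slightly longer than $[0,T]$, for as long as $h\le\eta$. By (7), $|a_0|$ stays within $O(\eta)$ of $|z_0|-1$, and $z$ stays within $O(\eta)$ of the reduced flow. Thus $\lambda_{-1}\le-3/4$ and $\lambda_{-1}-\lambda_{-2}\ge g$ for some constant $g>0$.

Put $\rho=R/|a_{-1}|$ and $\vartheta=R|a_{-1}|/S$. While $\rho\le1$, we have $P=|a_{-1}|$, and Lemma 2 gives
$$\varepsilon\frac d{dt}\log P=\lambda_{-1}+O(h),\qquad\varepsilon\frac d{dt}\log S=\lambda_1+O(h+\vartheta), \tag{16}$$
$$\varepsilon\dot\rho\le-g\rho+Kh,\qquad\varepsilon\dot\vartheta\le\big(-\tfrac12+Kh+K\vartheta\big)\vartheta+KP^2 .$$
The last inequality uses $\lambda_1\ge-1$. For small $\eta$, it follows that $P$ remains exponentially small, $\rho<1$ and $\vartheta\le\varepsilon$.

Until $S$ reaches $\varepsilon$, we have $h\le\varepsilon$. So $(z,\varepsilon\log P,\varepsilon\log S)$ converges to the reduced flow, and this first passage occurs at time $T+o(1)$. Near that time, $\varepsilon\frac d{dt}\log S\ge4$ by (12) and (16). Hence $S$ reaches $\eta$ at a time $t^*\to T$, and
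$$z(t^*)\to z^+,\qquad\varepsilon\log P(t^*)\to-D^+ .$$

*Step 2: the jump.* Put $u=(t-t^*)/\varepsilon$, $b=(a_j)_{j\ne0,1}$ and $\hat b=b/a_{-1}(t^*)$. Every subsequence has a further subsequence along which $(a_0,a_1,\hat b)$ converges locally uniformly in $u\in\mathbb R$. By (2), the limit consists of a solution of the planar system and a solution of
$$\hat b_j'=(\zeta_j\alpha-1)\hat b_j+\zeta_j\beta\,(\mathsf C\hat b)_j .$$

For $u\le0$, Step 1 keeps the planar solution near the saddle, so it is the orbit of Lemma 3. Step 1 also gives $|\hat b_j|\le\hat b_{-1}$ for $u\le0$.

Set $\tilde c=\hat b\,\exp\int_0^u(1-\zeta_{-1}\alpha)$. For $u\le0$ we have $(\log\tilde c_{-1})'=O(|\beta|)$. Hence $\tilde c$ is bounded there, and $\tilde c_{-1}$ has a limit $c_\infty>0$ at $-\infty$. By variation of constants, $\tilde c/c_\infty$ solves (13). Therefore the limiting solution satisfies
$$\hat b_2(u)\,\exp\int_0^u(1-\zeta_2\alpha)\ \longrightarrow\ c_\infty\zeta_2\Theta\qquad(u\to\infty). \tag{17}$$

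*Step 3: after the jump.* Fix a large $u_1$, at which the planar orbit is close to its endpoint. From then until $t=T+\delta$, equations (2) and (7) and the choice of $\delta$ keep the solution near branch $1$, with
$$|a_0|+|\hat b|\le Ke^{-3u/4}.$$
In particular, $z$ converges to the reduced flow of stage $1$, and $|a_1|+1-|z_1|\to0$ for $t>T$.

By (2),
$$a_0'=\big(|z_0|\psi'(a_1)-1+O(|a_0|)\big)a_0+O(|b|^2).$$
While $|a_0|\ge|b|$, this gives $|a_0|\ge K^{-1}e^{-2u}$. Since $|b|\le e^{-(D^+-o(1))/\varepsilon}$ and $3\delta<D^+$, the ratio $|b|/|a_0|$ stays exponentially small. Thus $a_0$ keeps its sign, and $\varepsilon\log|a_0|$ converges to the $y_-$ of stage $1$.

Finally, let $E(u)=\exp\int_0^u(|z_2|\alpha-1)\ge e^{-u}$, computed along the true solution. For $u\ge u_1$,
$$(\hat b_2/E)'=E^{-1}\,O\big((|a_0|+|b|)\,|\hat b|\big)=O(e^{-u/2}),$$
uniformly in $\varepsilon$. With (17), this shows that $\hat b_2/E\to c_\infty\zeta_2\Theta\ne0$ at time $T+\delta$. So $a_2$ has the stated sign, and $\varepsilon\log|a_2|$ converges to the $y_+$ of stage $1$ with depth $D^+$. Also $|b||a_0|/|a_2|\le Ke^{-u/2}$ at that time, which is exponentially small. The state is therefore $1$-prepared. ∎

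### C.4 Conclusion

Choose $\mathcal B$ small in terms of $\gamma$, and then $L_0$ large enough that (11) holds and the reduced stages are within $\gamma/2$ of the stated duration and profile.

*Part 1.* There are countably many finite sign sequences, and the maps $F_{n,\sigma}$ pull back null sets to null sets. By Lemma 4, for almost every $(z,D)\in\mathcal K_0$, all iterates under all sign sequences have nonzero transfer coefficients.

Take such a point. Start from the prepared states with coordinates $\Gamma_{0,+}(z,D)$, with $R=0$, $a_0=|z_0|-1$ and $a_{\pm1}>0$. Applying Lemma 5 inductively verifies Definition 1.

*Part 2.* Now $\Theta$ never vanishes, so Lemma 5 applies at every point of the finitely many compact sets $\mathcal U_{n,\sigma}$. Its conclusions are then uniform over all prepared states, since a sequence of counterexamples would have a subsequence to which the lemma applies.

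Hence, for each sufficiently small fixed $\varepsilon$, every $n$-prepared state evolves into an $(n+1)$-prepared state and follows the reduced flow within the required tolerance. This step can be repeated forever. The sign rule follows from Lemmas 4 and 5. ∎

## D Proof of Theorem 3: running out of breath

### D.1 Consequences of sustained retrieval

Consider any orthogonal family and any sequence of solutions as in Definition 1. Pass to a subsequence along which $z$ converges locally uniformly and the sign of $a_n$ in each stage is eventually fixed. For the limit, put
$$Z_n=|z_n(t_n)|,\quad W_n=|z_n(t_{n+1})|,\quad T_n=t_{n+1}-t_n,\quad r_n=W_{n-1}/Z_n .$$
Define $s_n$ and $\tau_n$ as in Section 4, and set $D_{n+1}=T_n-r_ns_n\tau_n$.

**Lemma 6.** *In stage $n$, $|a_n|\to|z_n|-1>0$, and the limit of $z$ obeys (3). For all large $n$, we have $\|z\|_1\le\kappa+1$ and $|z_n|\ge|z_{n-1}|\ge\dots\ge|z_{n-L+2}|$ in stage $n$, and*
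$$L\le\kappa+1+\kappa\,(t_{n+L-1}-t_n). \tag{18}$$

*Proof.* The first sentence follows from the first line of (7). It implies $\frac d{dt}\|z\|_1\le-\|z\|_1+\kappa$, which gives the norm bound. Each of the $L$ saliencies is at least $1$ at some time in $[t_n,t_{n+L-1}]$, while their total input has rate at most $\kappa$. This gives (18).

For the ordering, we use the Hopfield energy
$$\mathcal E=-\frac12\sum_j|z_j|m_j^2+\Big\langle x\psi(x)-\int_0^x\psi\Big\rangle .$$
Along solutions,
$$\dot{\mathcal E}=-\varepsilon\langle\psi'(x)\dot x^2\rangle-\frac12\sum_jm_j^2\frac d{dt}|z_j|\le K,$$
so its limit has no upward jumps. On a memory branch, $\mathcal E$ is a function of the saliency $w$ with derivative $-\frac12(1-1/w)^2$. Hence $Z_k\ge W_{k-1}$, that is, $r_k\le1$. The ratio $|z_{k-1}/z_k|$ equals $r_k$ throughout stages $k,\dots,k+L-3$, and the ordering follows. ∎

From now on $\lambda_j$ denotes its limit, which is $|z_j|/z_n^2-1$ in stage $n$.

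**Lemma 7.** *For all large $n$,*
$$D_n\le\int_{t_n}^{t_{n+1}}\max(\lambda_{n+1},\ \lambda_{n-1}+\lambda_{n-2})\,dt. \tag{19}$$

*Proof.* Let $\delta>0$ be small. The quantity $P$ of stage $n-1$ is the quantity $\max(S,R)$ of stage $n$. Apply (8) inside stage $n-1$, and $\varepsilon\dot P\le KP$ across the jump. At time $t_n+\delta$ this gives
$$\limsup\ \varepsilon\log\max(S,R)\le-D_n+O(\delta).$$

Inside stage $n$, put $V=S+GPR$ with $G$ a large constant. By (7) and (8),
$$\varepsilon\dot V\le\big(\max(\lambda_{n+1},\lambda_{n-1}+\lambda_{n-2})+K/G+o(1)\big)V .$$

Suppose (19) fails. Then $S\le e^{-c/\varepsilon}$ at time $t_{n+1}-\delta$, for some $c>0$ independent of small $\delta$. The same holds for $P$, because $\lambda_{n-1}<0$ inside the stage. Since $\varepsilon\dot h\le Kh$, we get $a_{n+1}(t_{n+1}+\delta)\to0$ for small $\delta$. This contradicts Definition 1. ∎

### D.2 Passing to long cycles

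Suppose that a gain $\kappa<\kappa_\star<18$ sustains retrieval for arbitrarily large $L$. Each saliency decays freely for $L-1$ stages before it is driven again. By (18), the residuals at late stages therefore tend to zero uniformly as $L\to\infty$.

All late $Z_n$ and $W_n$ lie in $[1,\kappa+1]$. A diagonal argument gives a sequence of stages indexed by $n\in\mathbb Z$, with zero residuals, $r_n\le1$ and $s_n\le1$, that satisfies (4)–(6) and (19). Each $T_n$ is positive because $Z_{n+1}\ge1$, and thus $D_{n+1}\ge T_n-\tau_n>0$. We show that no such sequence exists.

**Removing the maximum.** Since $D_n>0$ and $\lambda_{n-1}+\lambda_{n-2}\le0$, inequality (19) forces $\lambda_{n+1}>0$ somewhere in stage $n$. By (4), $\lambda_{n+1}$ increases in time, so $Z_{n+1}\ge W_n^2$.

Next, $r_{n+1}\le1$ gives $\kappa q^2/2\ge1$ in stage $n$. Hence $q\ge1/3$ and $Z_n\ge3/2$. It follows that $r_n\le Z_n^{-1/2}\le\sqrt{2/3}$, and so $r_n+r_nr_{n-1}\le3/2$. Therefore
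$$
\begin{aligned}
\lambda_{n-1}+\lambda_{n-2}-\lambda_{n+1}&=\Big(r_n+r_nr_{n-1}-\frac\kappa2(q^2-p^2)\Big)(1-p)-1\\
&\le\Big(\frac12+\frac{p^2}{q^2}\Big)(1-p)-1\\
&\le\Big(\frac12+\min(1,3p)\Big)(1-p)-1\le0 .
\end{aligned}
$$
Inequality (19) thus becomes
$$I_n\ge T_n+D_n. \tag{20}$$

**A priori bounds.** Maximizing (5) over $s$ gives $I\le12\tau^2/(3-2\tau)^2$, and also $I\le\kappa\tau^3/3\le6\tau^3$ when $\tau\ge1/2$.

For $\tau\le0.47$, we have $I/\tau^2<2.83$, whereas the decreasing function $T/\tau^2$ exceeds $2.87$. So (20) forces $\tau_n>0.47$ for all $n$. By (9), $r_{n+1}\le\frac23\tau_n/T_n<\frac12$ for all $n$. Consequently $D_{n+1}\ge T_n-\tau_n/2>0.39$.

On $0.47<\tau\le0.5$, we have $I-T<0.75-0.63$. On $0.5\le\tau\le0.6$, we have $I-T\le6\tau^3-T<0.38$. Both contradict (20). Using also $I\le9s^2$, we conclude that
$$\tau_n>0.6,\qquad I_n>1.3,\qquad s_n>1/3. \tag{21}$$

### D.3 A summation argument

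The identities $r_n=s_n(1-\tau_n)/s_{n-1}$ and $s_{n+1}(1-\tau_{n+1})=1/Z_{n+1}$, together with (6), give
$$r_ns_n\tau_n\le s_n\tau_n(1-\tau_n)+\frac{1-s_{n-1}}{4s_{n-1}},\qquad s_{n+1}(1-\tau_{n+1})\le\frac2{\kappa\tau_n^2}. \tag{22}$$
Put $\tau_\star=1-1/X_\star\simeq0.8423$ and $\ell=\tau_\star(2\tau_\star-1)/(3\tau_\star-2)\simeq1.094$. With $I$ given by (5), define
$$\Xi_\kappa(\tau,s)=I+2\log(1-\tau)+s\tau(1-\tau)+\frac{1-s}{4s}+\ell\Big(\frac2{\kappa\tau^2}-s(1-\tau)\Big).$$

Sum (20) over $n$ and use (22). The boundary terms are bounded, so the partial sums of $\Xi_\kappa(\tau_n,s_n)$ are bounded below. We obtain a contradiction by proving
$$\Xi_\kappa(\tau_n,s_n)\le-0.7\log(\kappa_\star/\kappa)<0\qquad\text{for every }n. \tag{23}$$

**Raising the gain.** By (21), $I>1.3$ and $\kappa\tau^2\ge3I>3.9$. Both bounds persist as $\kappa$ increases with $\tau$ and $s$ fixed. Hence
$$\kappa\,\partial_\kappa\Xi_\kappa=I-\frac{2\ell}{\kappa\tau^2}>0.7 .$$
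It remains to show that $\Xi_{\kappa_\star}\le0$ for $\tau\in[0.6,1)$ and $s\in[1/3,1]$.

**Raising $s$.** The difference $\Xi_{\kappa_\star}(\tau,1)-\Xi_{\kappa_\star}(\tau,s)$ equals $1-s$ times
$$\frac{\kappa_\star\tau^2}6\big[2\tau(1+s+s^2)-3s^2\big]-\frac1{4s}-(\ell-\tau)(1-\tau).$$
Here $\kappa_\star\tau^2/6>1$ and $(\ell-\tau)(1-\tau)\le0.2$. The expression is therefore at least $1+1.2s-1.8s^2-1/(4s)$. This function is concave, with values $0.45$ at $s=1/3$ and $0.15$ at $s=1$. So it suffices to treat $s=1$.

**Maximizing over $\tau$.** Let $\Phi(\tau)=\Xi_{\kappa_\star}(\tau,1)$. The relations $H(X_\star)=0$ and $\kappa_\star\tau_\star^2(1-\tau_\star)=2$, and the choice of $\ell$, give $\Phi(\tau_\star)=\Phi'(\tau_\star)=0$. Moreover,
$$\frac{\Phi'(\tau)}{\tau^2}=\kappa_\star+\frac{\ell-1}{\tau^2}-\frac4\tau-\frac2{1-\tau}-\frac{4\ell}{\kappa_\star\tau^5}.$$
This is strictly concave on $[0.6,1)$, because $6(\ell-1)<8\tau$. It is positive at $0.6$, where $\Phi'>1$. Hence $\Phi'$ is positive on $[0.6,\tau_\star)$ and negative on $(\tau_\star,1)$. Thus $\Phi\le0$, which proves (23) and the theorem. ∎

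## E Shielded memories: dropping the baton

Let $\xi^\mu$ be shielded and write $x=x^0+a_\mu\xi^\mu$. The shielding permutation fixes $x^0$, so
$$m_\mu=\tfrac12\big\langle\xi^\mu[\psi(x^0+a_\mu\xi^\mu)-\psi(x^0-a_\mu\xi^\mu)]\big\rangle=\omega_\mu a_\mu,$$
where $\omega_\mu=\frac12\int_{-1}^1\langle\psi'(x^0+va_\mu\xi^\mu)\rangle\,dv\in(0,1]$. Thus the hyperplane $a_\mu=0$ is invariant, and away from it
$$\varepsilon\frac d{dt}\log|a_\mu|=|z_\mu|\,\omega_\mu-1. \tag{24}$$

*Proof of Theorem 1(1).* Suppose retrieval is sustained, and take a large $n\equiv\mu$. Then $\varepsilon\log|a_\mu|\to0$ inside stages $n$ and $n+L$. Between them, $\omega_\mu\to w^{-2}\le1$, where $w$ is the saliency of the active memory. Dominated convergence in (24) gives
$$t_{n+L}-t_{n+1}=\int_{t_{n+1}}^{t_{n+L}}\frac{|z_\mu|}{w^2}\,dt\le W_n+\frac\kappa3\le\frac{4\kappa}3+1 .$$
Here $W_n$ bounds the contribution of the freely decaying part of $z_\mu$, and (5) bounds that of the driven part. By (18), $L\le\frac43\kappa^2+2\kappa+1\le\frac43(\kappa+1)^2$. ∎

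For arbitrary sign vectors, $|m_j|\le\|a\|_1$. Hence the open set
$$\mathcal O=\big\{\|z\|_1<1/2,\ \|a\|_1<1/(2\kappa L)\big\}$$
is forward invariant, and all solutions in it converge to the origin.

*Proof of Theorem 1(2).* Bessel's inequality gives $\|m\|_2\le1$, so $\limsup_{t\to\infty}\|z\|_1\le\kappa\sqrt L<L$. Summing (24) over $\mu$ shows that $\prod_\mu|a_\mu|\to0$. The limit set of the solution therefore contains a point with some $a_\mu=0$.

On the forward orbit of that point, $m_\mu\equiv0$. Hence $z_{\mu+1}$, $a_{\mu+1}$ and $m_{\mu+1}$ tend to zero. Continuing around the cycle, the whole orbit tends to the origin. The origin thus belongs to the limit set, so the original solution enters $\mathcal O$. ∎

*Proof of Corollary 3.* The overlaps are $m(a)=\sum_{v\in\{\pm1\}^L}f_v\,v\,\psi(v\cdot a)$, where $f_v$ is the fraction of neurons whose stored signs equal $v$. For every $f$, the box $\{|z_j|\le\kappa+1,\ |a_j|\le\kappa+2\}$ absorbs all solutions.

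For uniform $f$, all memories are shielded. By Theorem 1(2) and compactness, the flow maps this box into $\mathcal O$ in a fixed finite time. The same holds for all nearby $f$, by continuous dependence. By the law of large numbers, $f$ lies in that neighborhood with probability tending to one. ∎
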